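\documentclass[12pt,reqno]{amsart}
\usepackage{amssymb}

\newcommand{\wt}{\widetilde}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\vf}{\varphi}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\const}{\operatorname{const}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\begin{document}

\title[Robust Mean-Variance Hedging by Projection]{Optimal Robust Mean-Variance Hedging: A Short Proof by Projection}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A short self-contained proof is given of the theorem of Lazrieva and Toronjadze on the mean-variance hedge that is optimal under a bound on its first-order sensitivity to volatility. As in their model, prices are continuous, the nominal volatility is bounded and uniformly elliptic, and the claim and the market price of risk are not perturbed. We assume an equivalent local martingale measure with square-integrable density, and either a bounded mean-variance tradeoff or a reverse H\"older inequality. Robustness follows from Pythagoras' theorem, and the formula for the strategy from Bayes' rule and It\^o's formula for a quotient. Two normalizing factors in the printed formula are corrected.
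\end{abstract}

\maketitle

\section{Introduction, Motivation and Results}

In mean-variance hedging, which goes back to F\"ollmer and Sondermann \cite{FS}, a claim $H$ is approximated in $L^2$ by trading from an initial capital $x$. Suppose that the yields of $d$ stocks are $dR^\sigma=\sigma\,dS$, where $S$ is a given continuous semimartingale and $\sigma$ is the volatility. The risk of a strategy $\theta$ is
\begin{equation}\label{risk}
  \cJ(\sigma,\theta)=E\bigg(H-x-\int_0^T\theta_t'\sigma_t\,dS_t\bigg)^2 .
\end{equation}
If it is only known that $\sigma=\sigma^0+\delta h$ with $\delta$ small, one may minimize $\cJ(\sigma^0,\theta)$ under a bound on the relative sensitivity of the risk to $\delta$. Toronjadze \cite{T} proposed this criterion and treated one-dimensional diffusions. Lazrieva and Toronjadze \cite{LT} (LT hereafter) found the solution for continuous semimartingales in any dimension. That result, Theorem~3.1 of LT, is our subject. Their construction of $B$-robust estimates is independent of it and is not discussed here.

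LT transport the risk to a new measure and a new numeraire, differentiate it there, and transport the minimizer back. This rests on three substantial results:

1) the closedness of the space of gains, obtained from weighted norm inequalities by Delbaen et al.\ \cite{DMSSS};

2) the equivalence of the variance-optimal martingale measure to $P$, due to Delbaen and Schachermayer \cite{DS};

3) the two-way correspondence between admissible strategies before and after the change of numeraire, due to Gouri\'eroux et al.\ \cite{GLP} (GLP hereafter) and Rheinl\"ander and Schweizer \cite{RS} (RSch hereafter).

Mean-variance hedging has since been developed for general semimartingales (see, e.g., \v Cern\'y and Kallsen \cite{CK}, \v Cern\'y et al.\ \cite{CCK}, \v Cern\'y and Czichowsky \cite{CC}). The treatment closest to ours is that of Xia \cite{X}, who does not consider robustness. He starts from an orthogonal decomposition in $L^2(P)$, as we do, but reaches the formula for the strategy through 3) and Proposition~8 of RSch.

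The proof below takes none of 1)--3) as given. It has two steps.

a) Project $H-x$ on the space of gains. A change of volatility acts on the gains exactly as a change of strategy does, so its effect is orthogonal to the hedging error. Hence the sensitivity of the projection is zero.

b) Divide the wealth of this strategy by the numeraire, and compare its integrand with the one in the Galtchouk--Kunita--Watanabe (GKW) decomposition of the discounted claim. This gives the formula. The strategy is admissible from the outset, so nothing has to be transported back and 3) is not needed.

In subsection 2.1 we describe the model and prove 1) for a bounded mean-variance tradeoff. This case is due to Monat and Stricker \cite{MS}; we use an exponential weight, as in Pham et al.\ \cite{PRS}.

In subsection 2.2 we obtain the numeraire of GLP by projecting the constant~$1$ (cf.\ Schweizer \cite{S}). We prove 2) in a few lines, by an unconditional form of the stopping and Cauchy--Schwarz argument of \cite{DS}. The martingale properties in Proposition~\ref{p-quot}\,a) are known (see GLP and the proof of Proposition~4.1 in \cite{X}); here they are read off a single identity.

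In subsection 2.3 we carry out steps a) and b) (Theorem~\ref{t-main}). The formula printed in LT needs two corrections, which are explained in Remark~\ref{r-print}.

LT assume in the course of their proof that the market price of risk is bounded, so Section~2 alone proves their theorem. They do not repeat this assumption in the statement, and Section~3 shows that it can indeed be dropped under their reverse H\"older condition. Only textbook stochastic calculus is used (see, e.g., Dellacherie and Meyer \cite{DM}, Jacod and Shiryaev \cite{JS}), and the filtration may carry discontinuous martingales.

\section{Robust Hedging by Projection}

\subsection{The market model and its gains}
Let $(\Omega,\cF,(\cF_t)_{0\le t\le T},P)$ satisfy the usual conditions, with $\cF_0$ trivial, $\cF_T=\cF$ and $T\in(0,\infty]$. Let $M$ be a continuous $\mathbb R^d$-valued local martingale with $M_0=0$ and $\la M^i,M^j\ra=\delta_{ij}C$, where $C$ is continuous, increasing and bounded. The market price of risk $k$ is predictable and $\mathbb R^d$-valued. Put
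\[
  K_t=\int_0^t|k_s|^2\,dC_s,\qquad S_t=M_t+\int_0^t k_s\,dC_s ,
\]
where the mean-variance tradeoff $K_T$ is assumed finite a.s. The process $S$ is called $M^0$ in LT. It is continuous on the compact interval $[0,T]$, also when $T=\infty$. Under volatility $\sigma$ the stock prices follow $dX=\diag(X)\,\sigma\,dS$, and the bond price is $1$.

Vectors are columns, a prime denotes transposition, $\vf\cdot S=\int\vf'dS$, and $\|\cdot\|$ and $\perp$ refer to $L^2(P)$. The admissible strategies form the Hilbert space $\Theta$ of predictable $\mathbb R^d$-valued processes with
\[
  \|\vf\|_\Theta^2:=E\int_0^T|\vf_t|^2\,dC_t<\infty .
\]
Write $I(\vf)=(\vf\cdot S)_T$ and $\cG=I(\Theta)$. A \emph{wealth process} is a process $W=W_0+\vf\cdot S$ with $W_0\in\mathbb R$ and $\vf\in\Theta$. Since $C$ is bounded, the components of $S$ are wealth processes. By stopping, the subspace $\Theta_b$ of those $\vf$ for which $\vf\cdot S$ is bounded is dense in $\Theta$.

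Let $\cM_2^e$ be the set of equivalent local martingale measures (ELMMs) for $S$ with density in $L^2(P)$. LT work under the following three conditions.

\smallskip
(c.1) $\cM_2^e\ne\varnothing$.

(c.2) The density process $Z$ of some ELMM satisfies $E(Z_T^2|\cF_t)\le\rho Z_t^2$ for a constant $\rho$ and all $t$.

(c.3) $K_T\le\kappa$ for a constant $\kappa$ (LT take $k$ itself bounded).
\smallskip

We assume (c.1) and just one of (c.2), (c.3). Either of them serves only to establish \eqref{norm} below; for (c.2) see Proposition~\ref{p-rh}.

\begin{proposition}\label{p-norm}
Under {\rm(c.3)} there are constants $c_1,c_2>0$ such that
\begin{equation}\label{norm}
  c_1\|\vf\|_\Theta^2\le\|I(\vf)\|^2\le c_2\|\vf\|_\Theta^2,\qquad\vf\in\Theta .
\end{equation}
\end{proposition}

\begin{proof}
Let $G=\vf\cdot S$. The Doob and Cauchy--Schwarz inequalities give $\|\sup_t|G_t|\,\|\le(2+\sqrt\kappa)\|\vf\|_\Theta$, and hence the upper bound. By It\^o's formula,
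\[
  d(e^{2K}G^2)=\tfrac12e^{2K}\big(|\vf|^2+|\vf+2Gk|^2\big)\,dC+2e^{2K}G\vf'dM .
\]
The last term defines a martingale, because the square root of its bracket is integrable. Therefore $e^{2\kappa}EG_T^2\ge\frac12\|\vf\|_\Theta^2$.
\end{proof}

By \eqref{norm}, $I$ is injective and $\cG$ is a closed subspace of $L^2(P)$. Moreover,
\begin{equation}\label{dens}
  dQ/dP\perp\cG\quad\text{for every }Q\in\cM_2^e ,
\end{equation}
since $\vf\cdot S$ is a bounded $Q$-martingale for $\vf$ in the dense subspace $\Theta_b$.

If $W$ is a wealth process, $\tau\le T$ is a stopping time and $B\in\cF_\tau$, then $1_B(W_T-W_\tau)=I(1_B1_{(\tau,T]}\vf)\in\cG$. In particular,
\begin{equation}\label{cond}
  E(\xi W_T|\cF_t)=W_t\,E(\xi|\cF_t)\quad\text{whenever }\xi\perp\cG .
\end{equation}

\subsection{The variance-optimal ELMM and the numeraire}
Let $-I(\zeta)$, $\zeta\in\Theta$, be the projection of $1$ on $\cG$. Thus
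\[
  D:=1+\zeta\cdot S\quad\text{satisfies}\quad D_T\perp\cG,\qquad q:=ED_T=ED_T^2 .
\]

\begin{proposition}\label{p-vomm}
Almost surely $D>0$ on $[0,T]$. The measure $d\wt P=q^{-1}D_T\,dP$ is the variance-optimal ELMM, that is, the unique element of $\cM_2^e$ whose density has least norm. The process $\wt z_t=E^{\wt P}(d\wt P/dP\,|\,\cF_t)$ is given by
\begin{equation}\label{z}
  \wt z=\wt z_0D=\wt z_0(1+\zeta\cdot S),\qquad\wt z_0=1/q .
\end{equation}
\end{proposition}

\begin{proof}
Take any $Q\in\cM_2^e$, with density $Y$. The events $A_n=\{\min_tD_t\le1/n\}$ decrease to $A=\{\min_tD_t\le0\}$. Let $\tau_n=\inf\{t:D_t\le1/n\}\wedge T$. By continuity,
\[
  (D_T-1/n)1_{A_n}=D_T-D_{\tau_n}\in\cG ,
\]
so this variable is orthogonal to both $D_T$ and $Y$. The first orthogonality gives $\|D_T1_{A_n}\|^2=\frac1nE(D_T1_{A_n})$. Hence $\|D_T1_{A_n}\|\le1/n$, and $D_T=0$ on $A$. The second then gives
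\[
  Q(A_n)=nE(YD_T1_{A_n\setminus A})\le\|Y1_{A_n\setminus A}\|\to0 .
\]
Thus $Q(A)=0$, and so $P(A)=0$.

Consequently $\wt P\sim P$, and by \eqref{cond} with $\xi=D_T$ all wealth processes are $\wt P$-martingales. This yields $\wt P\in\cM_2^e$ and \eqref{z}. Finally, $E(YD_T)=1$ by \eqref{dens}, so $\|Y\|^2=\|D_T/q\|^2+\|Y-D_T/q\|^2$.
\end{proof}

The measure and the discounted assets used by GLP and LT are
\[
  d\wt Q=\frac{\wt z_T^2}{\wt z_0}\,dP=\frac{D_T^2}{q}\,dP,\qquad
  U=\binom{U^0}{U^1}=\frac1D\binom1S .
\]
Vectors $\psi\in\mathbb R^{1+d}$ are split into $\psi^0$ and $\psi^1$ in the same way. Two square-integrable martingales are called strongly orthogonal if their product is a martingale. Define an $\mathbb R^d$-valued process $N$ by
\[
  dN=D^{-1}dS-D^{-2}\zeta\,dC,\quad N_0=0,\qquad\text{so that}\quad d\la N^i,N^j\ra=\delta_{ij}D^{-2}dC .
\]

\begin{proposition}\label{p-quot}
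Let $W=W_0+\vf\cdot S$ be a wealth process.

{\rm a)} If $\xi\perp\cG$, then $W/D$ and $L^\xi_t:=E^{\wt Q}(\xi/D_T\,|\,\cF_t)$ are strongly orthogonal square-integrable $\wt Q$-martingales. In particular, this applies to the components of $U$ in place of $W/D$.

{\rm b)} We have
\begin{equation}\label{quot}
  d(W/D)=(\vf-\zeta\,W/D)'\,dN ,
\end{equation}
and, for every $U$-integrable $\psi$,
\begin{equation}\label{UN}
  \psi'dU=(\psi^1-\zeta\,\psi'U)'\,dN,\qquad dN=dU^1-S\,dU^0 .
\end{equation}
\end{proposition}

\begin{proof}
a) Division by $D_T$ maps $L^2(P)$ into $L^2(\wt Q)$. By Bayes' rule and \eqref{cond},
\[
  E^{\wt Q}\Big(\frac{\xi}{D_T}\,\frac{W_T}{D_T}\,\Big|\,\cF_t\Big)
  =\frac{E(\xi W_T|\cF_t)}{E(D_T^2|\cF_t)}
  =\frac{E(\xi|\cF_t)}{E(D_T|\cF_t)}\;\frac{W_t}{D_t}\,.
\]
The choice $W=D$ shows that the first factor on the right is $L_t^\xi$. The choice $\xi=D_T$ shows that the second is a martingale. The identity itself says that their product is a martingale.

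b) Relation \eqref{quot} is It\^o's formula
\[
  d\frac WD=\frac{dW}{D}-\frac{W\,dD}{D^2}-\frac{d\la W,D\ra}{D^2}+\frac{W\,d\la D\ra}{D^3}
\]
with $dW=\vf'dS$ and $dD=\zeta'dS$. For $W=1$ and $W=S^i$ it reads $dU^0=-U^0\zeta'dN$ and $dU^1=dN-U^1\zeta'dN$. Since $U^1=SU^0$, both parts of \eqref{UN} follow.
\end{proof}

\subsection{Misspecified volatility and the robust strategy}
Fix $H\in L^2(P)$ and $x\in\mathbb R$. Let $\sigma^0$ be a bounded predictable $d\times d$-matrix process with $\sigma^0(\sigma^0)'$ uniformly elliptic, so that $(\sigma^0)^{-1}$ is bounded too. The class of alternatives $\cH$ is any nonempty set of predictable $d\times d$-matrix processes whose entries are bounded by a constant $r$. (LT take those of rank $d$; the rank plays no role.) For a bounded predictable $\sigma$ and dollar amounts $\theta\in\Theta$, the risk \eqref{risk} is
\[
  \cJ(\sigma,\theta)=\|H-x-I(\sigma'\theta)\|^2 .
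\]
Thus $\cJ(\sigma^0+\delta h,\theta)$ is a quadratic polynomial in $\delta$. Denote its derivative at $\delta=0$ by $\mathrm D\cJ(\sigma^0,h,\theta)$.

\begin{definition}[LT, Definition 3.2]\label{d-rob}
Let $c\ge0$. A strategy is \emph{optimal mean-variance robust} against $\cH$ if it minimizes $\cJ(\sigma^0,\theta)$ among the $\theta\in\Theta$ satisfying
\begin{equation}\label{constr}
  \sup_{h\in\cH}\frac{\mathrm D\cJ(\sigma^0,h,\theta)}{\cJ(\sigma^0,\theta)}\le c\qquad(0/0:=0).
\end{equation}
\end{definition}

Since $H\wt z_0/\wt z_T=H/D_T\in L^2(\wt Q)$ and $U$ is a square-integrable $\wt Q$-martingale, there is a GKW decomposition
\begin{equation}\label{gkw}
  \frac H{D_T}=E^{\wt Q}\frac H{D_T}+\int_0^T(\psi_t^H)'dU_t+L_T .
\end{equation}
Here $\psi^H\cdot U$ and $L$ are square-integrable $\wt Q$-martingales null at zero, and $L$ is strongly orthogonal to $U$. The integrand $\psi^H$ is not unique, and any choice will do.

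\begin{theorem}\label{t-main}
Assume {\rm(c.1)} and one of {\rm(c.2)}, {\rm(c.3)}. For every $c\ge0$ there is exactly one optimal mean-variance robust strategy in $\Theta$, namely
\begin{equation}\label{formula}
\begin{gathered}
  \theta_t^*=((\sigma_t^0)')^{-1}\big[\psi_t^{1,H}+\zeta_t\big(V_t^*-(\psi_t^H)'U_t\big)\big],\\
  V_t^*=x+\int_0^t(\psi_s^H)'dU_s ,
\end{gathered}
\end{equation}
with $\zeta$ as in \eqref{z} and $\psi^H$ as in \eqref{gkw}.
\end{theorem}

\begin{proof}
a) Project $H-x$ on $\cG$:
\[
  H=x+I(\vf)+\xi,\qquad\vf\in\Theta,\quad\xi\perp\cG .
\]
By Pythagoras' theorem, for all bounded predictable $\sigma$ and all $\theta\in\Theta$,
\begin{equation}\label{pyth}
  \cJ(\sigma,\theta)=\|\xi\|^2+\|I(\sigma'\theta-\vf)\|^2 .
\end{equation}
Hence $\theta^*:=((\sigma^0)')^{-1}\vf\in\Theta$ is the unique minimizer of $\cJ(\sigma^0,\cdot)$ on the whole of $\Theta$, and
\begin{equation}\label{second}
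  \cJ(\sigma^0+\delta h,\theta^*)=\|\xi\|^2+\delta^2\|I(h'\theta^*)\|^2 .
\end{equation}
There is no linear term, so $\theta^*$ satisfies \eqref{constr}. It is therefore the unique optimal robust strategy.

b) It remains to compute $\vf$. Put $V=(x+\vf\cdot S)/D$, so that $H/D_T=V_T+\xi/D_T$. Take $\wt Q$-conditional expectations here and in \eqref{gkw}. By Proposition~\ref{p-quot}\,a),
\[
  V-V^*=\const+L-L^\xi ,
\]
and this continuous martingale is strongly orthogonal to $U$. Since $N$ is an integral with respect to $U$, we get $\la V-V^*,N\ra=0$. On the other hand, $V_0=V_0^*=x$, so \eqref{quot} and \eqref{UN} give
\[
  V-V^*=\eta\cdot N,\qquad\eta:=\vf-\psi^{1,H}-\zeta\big(V-(\psi^H)'U\big).
\]
Thus $D^{-2}\eta\,dC=d\la V-V^*,N\ra=0$, that is, $\eta=0$ $dC\,dP$-a.e. It follows that $V=V^*$, and then the equation $\eta=0$ is \eqref{formula}.
\end{proof}

\begin{remark}\label{r-print}
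Formula \eqref{formula} differs in two factors from the one printed in the arXiv version of LT. First, our $\zeta$ is the integrand of $\wt z/\wt z_0$, as in their (3.14), whereas their theorem refers to the integrand of $\wt z$ in their (3.11). Second, their $V_t^*$ carries an extra factor $\wt z_0/\wt z_t$.

Both changes are necessary. Let $d=1$ and $T<\infty$, let $M$ be a Wiener process and $k\ne0$ a constant, and take $\sigma^0=1$, $x=1$, $H=0$, $\psi^H=0$. Then $D=\cE(-kS)$, because $\cE_T(-kS)=e^{-k^2T}\cE_T(-kM)\perp\cG$ by \eqref{dens}. The unique optimal strategy is $\zeta=-kD$. Keeping one or both of the printed factors multiplies it by $e^{k^2T}$, $1/D$ or $e^{k^2T}/D$. The corrected form is the one given by Proposition~8 of RSch, which LT invoke; see also \cite[(4.10)]{X}.
\end{remark}

\begin{remark}\label{r-minimax}
LT introduce Definition~\ref{d-rob} as an approximation to a minimax problem. Relations \eqref{pyth} and \eqref{second} also bound the error of this approximation:
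\[
  0\le\sup_{h\in\cH}\cJ(\sigma^0+\delta h,\theta^*)
   -\inf_{\theta\in\Theta}\sup_{h\in\cH}\cJ(\sigma^0+\delta h,\theta)
  \le c_2(\delta rd)^2\|\theta^*\|_\Theta^2 .
\]
Bartl et al.\ \cite{BNP} prove a second-order bound of this kind for It\^o processes whose drift and volatility are perturbed separately. The absence of a linear term in \eqref{second} relies on $k$ and $H$ staying fixed as $\sigma$ varies.
\end{remark}

\section{Unbounded Mean-Variance Tradeoff}

This section is needed only when (c.3) fails. The next statement is known from Delbaen et al.\ \cite{DMSSS}. We replace their weighted norm inequalities by It\^o's formula, in the spirit of Chikvinidze and Mania \cite{CM} and of the Bellman function method (see Ba\~nuelos and Os\c ekowski \cite{BO}). When $Z$ is the variance-optimal density, the weight $\ell$ below is the opportunity process of \cite{CK}.

\begin{proposition}\label{p-rh}
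Under {\rm(c.2)}, inequality \eqref{norm} holds with $c_1=1/(30\rho^3)$ and $c_2=13\rho^2$.
\end{proposition}

\begin{proof}
Let $Q$ be the measure in (c.2), $m_t=E(Z_T^2|\cF_t)$ and $\ell=Z^2/m$. Then $1/\rho\le\ell\le1$ and $\ell_T=1$. If $W$ is a bounded $Q$-martingale and $s\le t$, the Cauchy--Schwarz inequality gives
\[
  (Z_sW_s)^2=\big(E(Z_tW_t|\cF_s)\big)^2\le m_s\,E(\ell_tW_t^2|\cF_s),
\]
so $\ell W^2$ is a $P$-submartingale. In particular $\ell$ is a bounded submartingale. Hence $\ell=\ell_0+\Lambda+n$, with $\Lambda$ predictable, increasing and integrable, and $n$ a square-integrable martingale. Write the GKW projection of $n$ on $M$ as $(\ell_-\beta)\cdot M$, where $\beta\in\Theta$, and put $u=k+\beta$.

The process $W=\cE(-u\cdot S)$ is a continuous $Q$-local martingale, so $\ell W^2$ is a local submartingale. By the product rule its drift is $W^2(d\Lambda-\ell|u|^2dC)$. Therefore
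\[
  d\Lambda\ge\ell|u|^2\,dC,\qquad\text{and in particular }u\in\Theta .
\]
Also $d\la n^c\ra\ge\ell^2|\beta|^2dC$. For $p=1,2,3$ the jump terms in It\^o's formula for $\ell^p$ are nonnegative by convexity, and so
\[
  d(\ell^p)-p\ell_-^{p-1}dn\ge\ell^p\big(p|u|^2+\tfrac12p(p-1)|\beta|^2\big)dC,
  \qquad d[\ell^p,M]=p\ell^p\beta\,dC .
\]

Now let $\vf\in\Theta_b$, $G=\vf\cdot S$, $y=Gu$ and $v=G\beta$. Apply the product rule to $\ell^pG^2$ and take expectations. The martingale terms are square-integrable, since $\ell$ and $G$ are bounded. As $\ell_T=1$ and $Gk=y-v$, we obtain
\begin{equation}\label{fp}
\begin{gathered}
  EG_T^2\ge E\int_0^T\ell^pf_p\,dC,\qquad p=1,2,3,\\
  f_p:=|\vf|^2+2\vf'\big(y+(p-1)v\big)+p|y|^2+\tfrac12p(p-1)|v|^2 .
\end{gathered}
\end{equation}
For $p=0$ this holds with equality, by It\^o's formula for $G^2$.

For the lower bound, note that $f_1=|\vf+y|^2\ge0$ and
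\[
  9f_1+f_3=\tfrac13|\vf|^2+12\big|y+\tfrac56\vf\big|^2+3\big|v+\tfrac23\vf\big|^2 .
\]
Thus $9\ell f_1+\ell^3f_3\ge|\vf|^2/(3\rho^3)$, and \eqref{fp} gives $10\,EG_T^2\ge\|\vf\|_\Theta^2/(3\rho^3)$.

For the upper bound, the cases $p=0$ and $p=2$ give $EG_T^2\le E\int_0^T(2f_0-\ell^2f_2)\,dC$, and
\begin{align*}
  2f_0-\ell^2f_2&\le2|\vf|^2+\big(4|\vf||y|-2\ell^2|y|^2\big)+\big(6|\vf||v|-\ell^2|v|^2\big)\\
  &\le(2+11\ell^{-2})|\vf|^2\le13\rho^2|\vf|^2 .
\end{align*}

For a general $\vf\in\Theta$, stop trading when $|\vf\cdot S|$ reaches $j$. The resulting $\vf_j\in\Theta_b$ converge to $\vf$ in $\Theta$. By the upper bound $I(\vf_j)$ is a Cauchy sequence in $L^2(P)$, and it converges to $I(\vf)$ a.s. Both bounds therefore pass to the limit.
\end{proof}

\end{document}
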